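# The Likelihood of a Preference DAG under the MNL Model: Approximation Error, Exactness, and Prediction

Claude

*Autonomous unpublished manuscript*

When a customer's purchases are summarized by a directed acyclic graph (DAG) of pairwise preferences, fitting a multinomial logit (MNL) model requires the probability that a random ranking agrees with the DAG. This probability is #P-hard to compute, and a product formula is used in its place. Jagabathula, Mitrofanov, and Vulcano proved that the formula is a lower bound, bounded its error from above, and gave a sufficient condition for the error to vanish. Their estimate can exceed the true error by an arbitrarily large factor, even with three products.

We determine the error up to an absolute constant, for every DAG and all positive MNL weights. The logarithm of the ratio between the likelihood and the formula lies between $\kappa\Omega$ and $\Omega$. Here $\kappa=2-\log_2 3>0.415$, and $\Omega$ is the value of a convex network problem. No constant above $\log_2 e-1<0.443$ can replace $\kappa$. We also give an explicit condition that is necessary and sufficient for the ratio to tend to one.

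As a consequence, we obtain a corrected formula that is log-concave in the utilities. On every instance, its logarithmic error is at most $0.414$ times that of the product formula. We also narrow the earlier intervals for the likelihood and for the purchase probabilities. With equal weights, the main result is a two-sided stability form of the Björner–Wachs hook inequality.

**Key words**: choice models, Plackett–Luce model, partial orders, linear extensions

## 1. Introduction

A retailer that tailors its discounts must learn each customer's tastes from a few store visits. Jagabathula and Vulcano (2018) record the comparisons revealed by these visits in a DAG $D$, and let the customer draw a full ranking from an MNL model conditioned on $D$. Estimation and prediction then depend on the likelihood $\lambda(D)$. Even with equal weights, computing it amounts to counting linear extensions, which is #P-hard (Brightwell and Winkler 1991).

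The usual substitute is a product formula $\tilde\lambda(D)$ that is exact for forests. Jagabathula, Mitrofanov, and Vulcano, henceforth JMV, placed $\lambda(D)$ between $\tilde\lambda(D)$ and the likelihood of a spanning forest. They showed that the ratio of these bounds tends to one when certain weight ratios are $o(n^{-2})$, where $n$ is the number of products. When the two bounds are far apart, their result does not tell us whether the formula is inaccurate.

Our main contribution is a lower bound on the error that matches an upper bound up to a factor of $2.41$ on every instance.

### 1.1. Summary of the Results and Contribution

Unless we state otherwise, the results hold for all DAGs and all positive weights. Write $\delta(D)=\log(\lambda(D)/\tilde\lambda(D))$.

- **We determine the order of the error.** Proposition 1 shows that $0.415\,\Omega(D)\le\delta(D)\le\Omega(D)$, where $\Omega(D)$ can be computed to any accuracy in deterministic polynomial time. The lower constant is within 7% of the best possible, and the upper constant is optimal.

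- **We characterize asymptotic exactness.** Proposition 2 gives an explicit quantity $\Gamma(D)$ with $\delta\ge\Gamma/2$, and with $\delta\le-\log(1-\Gamma)$ when $\Gamma<1$. Hence $\delta\to0$ if and only if $\Gamma\to0$.

- **We correct the formula.** Proposition 3 gives a concave surrogate for the log-likelihood whose error never exceeds $0.414\,\delta(D)$. It also gives a multiplicative guarantee for approximate maximum likelihood estimation.

- **We tighten the prediction guarantees.** Corollary 2 narrows the interval of JMV for purchase probabilities. When all undominated offered products are roots of the DAG, Proposition 4 also bounds the error of the simpler predictor used in their experiments.

### 1.2. Related Literature

In choice modeling and learning to rank, general partial orders are usually reduced to simpler ones. Khetan and Oh (2016) and Ma et al. (2022) extract ordered partitions from the DAG. Zhu et al. (2026) bound from above the error of a product surrogate for two-block orders. Randomized integration of log-concave functions (Applegate and Kannan 1991) can estimate $\lambda(D)$ numerically, and Tandon (2026) counts linear extensions exactly in subexponential time. These algorithms do not describe the instances on which the product formula is accurate.

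With equal weights, $\tilde\lambda\le\lambda$ is the hook inequality of Björner and Wachs (1989, Theorem 6.3). Chan et al. (2023) extend it to order polynomials and $q$-analogues, and Chan and Pak (2023, Section 6) survey the subject. To our knowledge, no constant-factor description of $\delta(D)$ was available, even with equal weights.

The closest precedent concerns graph entropy. Let $P$ be a poset on $n$ elements with $e(P)$ linear extensions, and let $H(\bar P)$ be the entropy of its incomparability graph. Kahn and Kim (1995) proved
$$\log e(P)\le nH(\bar P)\le C\log e(P)$$
with $C\approx11.1$. Cardinal et al. (2013) obtained the optimal value $C=2$ by an induction that adds one comparison at a time. This is the limiting case of our problem in which a node of infinite weight is placed below all of $P$, and in that case their constant is better than ours. Their constant does not extend to general DAGs (Proposition 5(b)), and our lower bound has a different proof.

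We borrow several tools. The change of variables in Lemma A1 is the transfer map of Stanley (1986). The inequality $\delta\le\Omega$, which is the easy half of Proposition 1, adapts to weights the upper bound of Kahn and Kim and the related chain bounds in Chan and Pak (2023, Section 3.4). The representation of nodes by intervals follows Cardinal et al. The first step of Lemma A4 is a standard ageing property of maxima of exponential variables (see Klefsjö 1983). What we add is an $\ell_q$ bound for such maxima and its use, through the intervals, to interpolate between the lower and upper product formulas.

## 2. Choice Model Description

### 2.1. Modeling Framework

The products are $1,\dots,n$, and product $j$ has weight $v_j=e^{\beta_j}>0$. An MNL, or Plackett–Luce, ranking sorts independent exponential variables $X_j$ of rates $v_j$ in increasing order. An edge $(j,k)\in E_D$ means that $j$ is preferred to $k$, and we call $j$ a *parent* of $k$. Thus
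$$\lambda(D)=\Pr\big(X_j<X_k\text{ for all }(j,k)\in E_D\big).$$

As in JMV, $D$ is transitively reduced. A *root* has no parent, and a *v-node* has at least two. Let $\Psi(j)$ be the set of nodes reachable from $j$, and $\Theta(j)$ the set of nodes from which $j$ is reachable. Both contain $j$. Set
$$w_j=\sum_{k\in\Psi(j)}v_k,\qquad \tilde\lambda(D)=\prod_j\frac{v_j}{w_j},\qquad \delta(D)=\log\frac{\lambda(D)}{\tilde\lambda(D)}.$$

For $y\in\mathbb R_+^n$, let $L_i(y)$ be the largest sum of the $y_j$ along a directed path ending at $i$, and put
$$F(y)=\sum_i v_iL_i(y).$$
Logarithms are natural unless a base is shown. We write $1/w$ for the vector with entries $1/w_j$.

### 2.2. Known Bounds

A *spanning forest* $\bar D$ keeps exactly one incoming edge at each non-root. Let $R(D)=\lambda(\bar D)/\tilde\lambda(D)$, which depends on the choice of $\bar D$.

Call $j$ *exposed* if $\Psi(j)$ contains a v-node. Let $p$ be the number of exposed nodes, and let $\ell=\max_j|\Psi(j)|$. Let $\Delta$ be the largest ratio $v_k/v_j$ with $j$ exposed and $k\in\Psi(j)\setminus\{j\}$, or $0$ if there is none. Propositions 1–3 of JMV state that
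$$0\le\delta(D)\le\log R(D)\le p\log(1+\ell\Delta).\tag{1}$$

## 3. Theoretical Analysis of the Approximation Error

All proofs are in the Appendix.

### 3.1. Two-Sided Bounds on the Likelihood of a Partial Order

The product formula charges the weight of a node in full to all of its ancestors. We compare this with schemes that divide the weight among the parents.

**Definition 1.** A *routing* consists of loads $u\in\mathbb R^n$ and edge flows $\phi_{jk}\ge0$ such that
$$u_j=v_j+\sum_{k:(j,k)\in E_D}\phi_{jk}\quad\text{for all }j,\qquad \sum_{j:(j,k)\in E_D}\phi_{jk}=u_k\quad\text{for all non-roots }k.$$
Let $\mathcal U$ be the set of load vectors of routings, and put
$$\Omega(D)=\min_{u\in\mathcal U}\ \sum_j\log\frac{w_j}{u_j}.$$

This is a separable convex problem over a polytope on which $v_j\le u_j\le w_j$. For rational weights, the ellipsoid method solves it to additive accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$. The next proposition is our main result.

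**Proposition 1.** *Let $\kappa=2-\log_23=0.4150\ldots$ For every DAG $D$, all positive weights, and every spanning forest $\bar D$,*
$$\kappa\,\Omega(D)\ \le\ \delta(D)\ \le\ \Omega(D)\ \le\ \log R(D).\tag{2}$$

Define $\lambda^-=\tilde\lambda e^{\kappa\Omega}$ and $\lambda^+=\tilde\lambda e^{\Omega}$. Since $\Omega\ge0$, the proposition gives
$$\tilde\lambda(D)\le\lambda^-(D)\le\lambda(D)\le\lambda^+(D)\le\lambda(\bar D)$$
and
$$\log\frac{\lambda^+(D)}{\lambda^-(D)}\le\min\{0.585\log R(D),\ 1.41\,\delta(D)\}.$$
The new interval is therefore wide only if the product formula is inaccurate. The interval in (1) lacks this property (Proposition 5(a)).

Setting all weights equal to one gives the following statement.

**Corollary 1.** *Let $P$ be a poset on $n$ elements with cover graph $D$ and unit weights. Then*
$$e^{\kappa\Omega(D)}\ \le\ \frac{e(P)\prod_j|\Psi(j)|}{n!}\ \le\ e^{\Omega(D)}.$$

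### 3.2. A Necessary and Sufficient Condition for Exactness

No optimization is needed to decide whether the error is small. Give node $j$ the length $1/w_j$, and define
$$\Gamma(D)=\sum_i v_i\Big(\sum_{j\in\Theta(i)}\frac1{w_j}-L_i(1/w)\Big).$$
The term in parentheses is the total length of the ancestors of $i$ that a longest path to $i$ misses. Once the $w_j$ are known, one pass through the DAG computes $\Gamma$. A spanning forest is *critical* if each non-root keeps a parent $j$ with the largest value of $L_j(1/w)$.

**Proposition 2.** *For every DAG and all positive weights, $\delta(D)\ge\Gamma(D)/2$. If $\Gamma(D)<1$ and $\bar D$ is a critical forest, then*
$$e^{\Gamma(D)/2}\ \le\ \frac{\lambda(D)}{\tilde\lambda(D)}\ \le\ R(D)\ \le\ \frac1{1-\Gamma(D)}.$$
*Hence, along any sequence of weighted DAGs, the following are equivalent:*

1. *$\tilde\lambda(D)/\lambda(D)\to1$;*
2. *$\Gamma(D)\to0$;*
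3. *$R(D)\to1$ for critical forests.*

This condition is strictly weaker than $\Delta=o(n^{-2})$. Take two roots with $r$ private children each and one common child, all of unit weight. Then $\Delta=1$, whereas $\Gamma=1/(r+2)$.

### 3.3. Tractable Estimation

Define the corrected formula
$$\lambda^\circ(D)=\tilde\lambda(D)\exp\Big(\frac{2\kappa}{1+\kappa}\,\Omega(D)\Big).$$
Let $\omega$ be the largest size of an antichain contained in a single set $\Theta(i)$, and let $H_r=1+\frac12+\dots+\frac1r$.

**Proposition 3.** *For every DAG and all positive weights:*

*(a) The functions $\log\lambda^-$, $\log\lambda^\circ$ and $\log\lambda^+$ are concave in $\beta$.*

*(b) $\displaystyle\Big|\log\frac{\lambda^\circ(D)}{\lambda(D)}\Big|\le\frac{1-\kappa}{1+\kappa}\,\delta(D)\le0.414\,\delta(D)$.*

*(c) $-\log\lambda^+(D)\le-\log\lambda(D)\le-H_\omega\log\lambda^+(D)$.*

For a panel of customers, minimizing $-\sum_c\log\lambda^+(D_c)$ plus a nonnegative convex penalty is thus a convex problem. By (c), the exact penalized negative log-likelihood at a minimizer is within a factor $H_n\le1+\log n$ of its infimum.

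### 3.4. Bounds on the Purchase Prediction

The *heads* of an offer set $S$ are its members with no proper ancestor in $S$. Only heads can be purchased. For a head $j$, let $D_j$ be the transitive reduction of $D\cup\{(j,k):k\in S\setminus\{j\}\}$. The purchase probability and its approximation are
$$f_j=\frac{\lambda(D_j)}{\lambda(D)},\qquad \hat f_j=\frac{\tilde\lambda(D_j)}{\tilde\lambda(D)}.$$
The bounds of JMV place $\log(f_j/\hat f_j)$ in $[-\log R(D),\ \log R(D_j)]$. Since $\log(f_j/\hat f_j)=\delta(D_j)-\delta(D)$, Proposition 1 yields the next result.

**Corollary 2.** *For every DAG, all positive weights, and every head $j$ of an offer set,*
$$\kappa\Omega(D_j)-\Omega(D)\ \le\ \log\frac{f_j}{\hat f_j}\ \le\ \Omega(D_j)-\kappa\Omega(D).$$
*This interval is contained in that of JMV and is at most $0.585$ times as long. If $D$ has no v-node, the interval is $[\kappa\Omega(D_j),\ \Omega(D_j)]$.*

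In their experiments, JMV use the simpler predictor $\tilde f_j=w_j/\sum_{k\in K}w_k$, where $K$ is the set of heads. For a root $k$, let $g_k$ be the total weight of the nodes $i$ such that $k$ is the only root in $\Theta(i)$.

**Proposition 4.** *Suppose that every head of $S$ is a root of $D$. Then, for every $j\in K$,*
$$\Big|\log\frac{f_j}{\tilde f_j}\Big|\le\max_{k\in K}\log\frac{w_k}{g_k}\le\log(1+\ell\Delta).$$

For such offer sets, $\Delta=o(n^{-1})$ suffices for asymptotically exact predictions.

## 4. Tightness of the Bounds

**Proposition 5.**

*(a) On DAGs with three nodes, $\log R(D)/\delta(D)$ is unbounded, even for the best spanning forest.*

*(b) In (2), $\kappa$ cannot be replaced by a constant larger than $\log_2e-1=0.4426\ldots$, even with equal weights. Over all weighted DAGs, the constant $1$ in $\delta\le\Omega$ cannot be lowered.*

*(c) The constant $1/2$ in Proposition 2 cannot be raised. For each $\gamma\in(0,1)$, the supremum of $\lambda/\tilde\lambda$ over instances with $\Gamma=\gamma$ is $1/(1-\gamma)$.*

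*(d) For each $\omega$, the factor $H_\omega$ in Proposition 3(c) cannot be lowered.*

## 5. Conclusion

The logarithmic error of the product formula is, up to an absolute constant, the value of a convex routing problem on the customer's DAG. It vanishes asymptotically exactly when $\Gamma$ does. A modeler can therefore check the formula customer by customer, and can reduce its error by more than half while keeping a concave objective.

We have not identified the best constant in Proposition 1, which lies between $2-\log_23$ and $\log_2e-1$. We have also not tested the corrected formula on sales data.

## APPENDIX

**Notation.** Throughout, $\xi_1,\xi_2,\dots$ are independent exponential variables of mean one, and $\mathbf e_j$ is the $j$th unit vector. A maximum over the empty set is $0$. We put $Z=\int_{\mathbb R_+^n}e^{-F(y)}\,dy$. For $y\ge0$, the definitions give
$$L_k(y)=y_k+\max_{j:(j,k)\in E_D}L_j(y)\tag{A1}$$
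and
$$\sum_i v_i\sum_{j\in\Theta(i)}y_j=\sum_jw_jy_j.\tag{A2}$$
In particular, $\Gamma(D)=n-F(1/w)$.

**Lemma A1.** *We have $\lambda(D)=Z\prod_jv_j$, and so $\delta(D)=\log Z+\sum_j\log w_j$. Conditioned on agreeing with $D$, the vector $X$ is distributed as $(L_i(Y))_i$, where $Y$ has density $e^{-F}/Z$ on $\mathbb R_+^n$.*

**Proof of Lemma A1:** Number the nodes so that parents precede their children. The likelihood is the integral of $\prod_jv_je^{-v_jx_j}$ over the region where $x_k>\max_{j:(j,k)\in E_D}x_j$ for every $k$. For $k=n,n-1,\dots,1$ in turn, substitute
$$x_k=y_k+\max_{j:(j,k)\in E_D}x_j.$$
Each step translates one variable while the others are held fixed, and it turns the $k$th constraint into $y_k>0$. By (A1), the final result is $x_i=L_i(y)$ for all $i$. Both claims follow. $\square$

**Lemma A2.**

*(a) For $u\in\mathcal U$ and $y\ge0$, we have $u\cdot y\le F(y)$. Equality holds if every non-root sends its whole load to a parent $j$ with the largest $L_j(y)$.*

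*(b) Every $u\in\mathcal U$ satisfies $v_j\le u_j\le w_j$.*

*(c) Each spanning forest $\bar D$ supports exactly one routing, and its loads satisfy $\lambda(\bar D)=\prod_jv_j/u_j$.*

*(d) We have*
$$\Omega(D)=\max_{m\in(0,\infty)^n}\Big\{n-F(m)+\sum_j\log(w_jm_j)\Big\}.\tag{A3}$$

**Proof of Lemma A2:** (a) Write $x_k=L_k(y)$. By (A1) and the routing equations,
$$u_ky_k\le u_kx_k-\sum_{j:(j,k)\in E_D}\phi_{jk}x_j.$$
Equality holds at roots, and at non-roots that use only parents with the largest $x_j$. Summing over $k$ gives
$$u\cdot y\le\sum_jx_j\Big(u_j-\sum_{k:(j,k)\in E_D}\phi_{jk}\Big)=\sum_jv_jx_j=F(y).$$

(b) The lower bound is immediate. The upper bound is (a) with $y=\mathbf e_j$, since $F(\mathbf e_j)=w_j$.

(c) When each non-root uses a single prescribed edge, the routing equations determine the loads and flows from the leaves upward. Part (a), applied to $\bar D$, shows that the function $F$ of $\bar D$ is $y\mapsto u\cdot y$. Now apply Lemma A1 to $\bar D$.

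(d) For $u\in\mathcal U$ and $m>0$, the inequality $\log x\le x-1$ and part (a) give
$$\sum_j\log(u_jm_j)\le F(m)-n.$$
Hence the expression in braces is at most $\sum_j\log(w_j/u_j)$.

Conversely, let $u^*$ maximize $\sum_j\log u_j$ on the nonempty polytope $\mathcal U$. First-order optimality gives $\sum_ju_j/u_j^*\le n$ for all $u\in\mathcal U$, with equality at $u^*$. By (a), $F(1/u^*)=n$. At $m=1/u^*$, the expression in braces therefore equals $\Omega(D)$. $\square$

The next lemma reduces the longest paths in $F$ to maxima over antichains. Given $m\in(0,\infty)^n$, define
$$I_j=\big[L_j(m)-m_j,\ L_j(m)\big),\qquad A_i(t)=\{j\in\Theta(i):t\in I_j\}.$$
By (A1), $I_j$ lies to the left of $I_k$ whenever $j$ is a proper ancestor of $k$. Consequently:

- each $A_i(t)$ is an antichain;
- $A_i(t)=\{i\}$ for $t\in I_i$;
- $I_j\subseteq[0,L_i(m))$ for all $j\in\Theta(i)$.

The last property and (A2) give, for any $\theta\ge0$,
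$$\sum_iv_i\int_0^{L_i(m)}\sum_{j\in A_i(t)}\theta_j\,dt=\sum_jw_jm_j\theta_j.\tag{A4}$$

**Lemma A3.** *For all $m,c\in(0,\infty)^n$,*
$$\delta(D)\ge n+\sum_j\log(w_jm_jc_j)-\sum_iv_i\int_0^{L_i(m)}\mathbb E\max_{j\in A_i(t)}c_j\xi_j\ dt.$$

**Proof of Lemma A3:** Let $Y_j=m_jc_j\xi_j$. The density of this vector at the point $Y$ is $\prod_je^{-\xi_j}/(m_jc_j)$. By Jensen's inequality,
$$\log Z=\log\mathbb E\Big[e^{-F(Y)}\prod_jm_jc_je^{\xi_j}\Big]\ge n+\sum_j\log(m_jc_j)-\mathbb EF(Y).$$

Let $\pi$ be a directed path ending at $i$. The intervals of its nodes are disjoint and lie in $[0,L_i(m))$. Therefore
$$\sum_{j\in\pi}Y_j=\int_0^{L_i(m)}\sum_{j\in\pi}c_j\xi_j\,\mathbf 1[t\in I_j]\,dt\le\int_0^{L_i(m)}\max_{j\in A_i(t)}c_j\xi_j\,dt.$$
The right side does not depend on $\pi$, so it bounds $L_i(Y)$. Multiply by $v_i$, sum over $i$, take expectations, and apply Lemma A1. $\square$

**Lemma A4.** *Let $q=1/(1-\kappa)$, so that $1<q<2$ and $(3/2)^q=2$. For all $c_1,\dots,c_r>0$,*
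$$\mathbb E\max_{j\le r}c_j\xi_j\le\Big(\sum_{j\le r}c_j^q\Big)^{1/q}.$$

**Proof of Lemma A4:** We use induction on $r$. The case $r=1$ is an equality. For $r\ge2$, write
$$M=\max_{j<r}c_j\xi_j,\qquad \mu=\mathbb EM,\qquad a=c_r,\qquad T=a\xi_r.$$

*Step 1: adding one variable.* Condition on $T$ and on the set of indices $j<r$ with $c_j\xi_j>T$. By memorylessness, the overshoots at these indices are independent exponential variables with means $c_j$. Their maximum has mean at most $\mu$. Hence
$$\mathbb E(M-T)_+\le\mu\Pr(M>T).$$
We also have $\mathbb E\min(M,T)=a\,\mathbb E[1-e^{-M/a}]=a\Pr(M>T)$. Adding the two relations gives $\mu\le(\mu+a)\Pr(M>T)$. It follows that
$$\mathbb E\max(M,T)=\mu+a-a\Pr(M>T)\le\mu+a-\frac{\mu a}{\mu+a}.$$
By the induction hypothesis, it now suffices to prove
$$\mu+a-\frac{\mu a}{\mu+a}\le(\mu^q+a^q)^{1/q}.\tag{A5}$$

*Step 2: proof of (A5).* By symmetry and homogeneity, we may take $\mu=1+\sqrt s$ and $a=1-\sqrt s$ with $0\le s<1$. The left side of (A5) is then $\frac32(1+s/3)$. Since $(3/2)^q=2$, we must show that
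$$G(s):=\frac{(1+\sqrt s)^q+(1-\sqrt s)^q}{2}-\Big(1+\frac s3\Big)^q\ge0.$$
We have $G(0)=0$. Because $q>1$, the function $G$ is continuously differentiable on $(0,1]$. Using $(4/3)^q=2^{q-1}$, we find
$$G(1)=2^{q-1}-(4/3)^q=0,\qquad G'(1)=\frac q4\big(2^{q-1}-(4/3)^q\big)=0.$$

For $0\le s<1$, the binomial series gives
$$G(s)=\sum_{k\ge1}b_ks^k,\qquad b_k=\binom q{2k}-3^{-k}\binom qk.$$
For $k\ge2$, the sign of $\binom qk$ is $(-1)^k$. Thus $b_k>0$ for odd $k\ge3$. For even $k\ge4$,
$$\binom q{2k}\Big/\binom qk=\prod_{i=k}^{2k-1}\frac{i-q}{i+1}\ge\Big(\frac25\Big)^k>3^{-k},$$
so again $b_k>0$. Therefore
$$\frac{G(s)}s=b_1+b_2s+\sum_{k\ge3}b_ks^{k-1}$$
is convex on $(0,1)$, and by continuity on $(0,1]$. Its value and left derivative vanish at $s=1$, so it is nonnegative. This proves (A5). $\square$

**Proof of Proposition 1:** For $u\in\mathcal U$, Lemma A2(a) gives
$$Z\le\int_{\mathbb R_+^n}e^{-u\cdot y}\,dy=\prod_j\frac1{u_j}.$$
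With Lemma A1, this yields $\delta\le\Omega$. Lemma A2(c) yields $\Omega\le\log R(D)$.

For the lower bound, fix any $m>0$. Put $\theta_j=1/(w_jm_j)$ and $c_j=\theta_j^{1-\kappa}$. Then $c_j^q=\theta_j$ and $\log(w_jm_jc_j)=\kappa\log(w_jm_j)$. For every set $A$ of nodes, Lemma A4 and the inequality $x^{1-\kappa}\le\kappa+(1-\kappa)x$ give
$$\mathbb E\max_{j\in A}c_j\xi_j\le\Big(\sum_{j\in A}\theta_j\Big)^{1-\kappa}\le\kappa+(1-\kappa)\sum_{j\in A}\theta_j.$$
By (A4), the sum of integrals in Lemma A3 is at most $\kappa F(m)+(1-\kappa)n$. That lemma then gives
$$\delta(D)\ge\kappa\Big(n-F(m)+\sum_j\log(w_jm_j)\Big).$$
Maximizing over $m$ and using (A3), we obtain $\delta\ge\kappa\Omega$. $\square$

**Proof of Proposition 2:** Apply Lemma A3 with $m=1/w$ and all $c_j=1$. The maximum of $r$ of the variables $\xi_j$ has mean $H_r\le(1+r)/2$. Using (A4) with all $\theta_j=1$, we get
$$\delta\ge n-\frac{F(1/w)+n}{2}=\frac\Gamma2.$$

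Now let $u$ be the load vector of a critical forest. By Lemma A2(a), $\sum_ju_j/w_j=F(1/w)=n-\Gamma$. By Lemma A2(b), the numbers $\epsilon_j=1-u_j/w_j$ lie in $[0,1)$, and their sum is $\Gamma$. Lemma A2(c) gives
$$\frac1{R(D)}=\prod_j(1-\epsilon_j)\ge1-\Gamma.$$
Together with (2), this proves the displayed inequalities. The equivalences follow from them and from $\Gamma/2\le\delta\le\log R$. $\square$

**Proof of Proposition 3:** (a) Substituting $m_j=e^{z_j}$ in (A3) gives
$$\log\lambda^+=\max_{z\in\mathbb R^n}\Big\{n+\sum_j(\beta_j+z_j)-\sum_i\max_{\pi}\sum_{j\in\pi}e^{\beta_i+z_j}\Big\},$$
where $\pi$ ranges over the paths ending at $i$. The expression in braces is jointly concave in $(\beta,z)$, so its maximum over $z$ is concave in $\beta$. The function $\log\tilde\lambda$ is concave because each $\log w_j$ is a log-sum-exp function. Finally, $\log\lambda^-$ and $\log\lambda^\circ$ are convex combinations of $\log\tilde\lambda$ and $\log\lambda^+$.

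(b) By (2), $\delta\le\Omega\le\delta/\kappa$. Hence $\log(\lambda^\circ/\lambda)=\frac{2\kappa}{1+\kappa}\Omega-\delta$ has absolute value at most $\frac{1-\kappa}{1+\kappa}\delta$.

(c) The first inequality is part of (2). For the second, let $m$ attain the maximum in (A3), and put
$$B=\sum_j\big(1+\log(v_jm_j)-v_jm_j\big)\le0,\qquad C=F(m)-v\cdot m.$$
Then $\log\lambda^+=B-C$. Apply Lemma A3 with all $c_j=1$. The integrand for node $i$ equals $1$ on $I_i$ and is at most $H_\omega$ elsewhere. The sum of integrals is thus at most $v\cdot m+H_\omega C$. Adding $\log\tilde\lambda$ to both sides of the lemma gives
$$\log\lambda\ge B-H_\omega C\ge H_\omega(B-C)=H_\omega\log\lambda^+.\qquad\square$$

**Proof of Proposition 4:** Let $Y$ have density $e^{-F}/Z$. Since the heads are roots, Lemma A1 shows that the customer buys the head $k$ with the smallest $Y_k$. Put $M=\min_{k\in K}Y_k$.

Fix $k\in K$ and increase $y_k$ by $s\ge0$. If $k$ is the only root in $\Theta(i)$, then $L_i$ increases by exactly $s$. For the other $i\in\Psi(k)$, it increases by an amount in $[0,s]$. All remaining $L_i$ are unchanged. Thus
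$$g_ks\le F(y+s\mathbf e_k)-F(y)\le w_ks.$$

Let $d_k(t)$ be the integral of $e^{-F}/Z$ over the slice on which $y_k=t$ and $y_l>t$ for all other $l\in K$. Then $f_k=\int_0^\infty d_k(t)\,dt$. Writing $y_k=t+s$ and integrating over $s>0$, we obtain
$$\frac{d_k(t)}{w_k}\le\Pr(M>t)\le\frac{d_k(t)}{g_k}.$$
Integration over $t$ gives $g_k\,\mathbb EM\le f_k\le w_k\,\mathbb EM$.

Let $\rho=\max_{k\in K}w_k/g_k$. All the ratios $f_k/w_k$ lie in $[\mathbb EM/\rho,\ \mathbb EM]$. So does their $w$-weighted average, which is $1/\sum_{k\in K}w_k$. Hence $f_j/\tilde f_j\in[1/\rho,\rho]$.

If $k$ is not exposed, then $g_k=w_k$. If it is exposed, then $w_k/g_k\le w_k/v_k\le1+\ell\Delta$. $\square$

**Proof of Proposition 5:** The first two families below have $k$ roots of unit weight, and all their other nodes are leaves. The total weight $W(r)$ reachable from $r$ roots depends only on $r$. Let $N(s)$ be the number of roots $a$ with $y_a>s$. Then
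$$F(y)=\sum_{i\text{ a leaf}}v_iy_i+\int_0^\infty W(N(s))\,ds.$$
To evaluate $Z$, order the root coordinates and integrate over their successive gaps. To evaluate $\Omega$, note that the root loads always sum to $W(k)$. In both families, equal splitting makes these loads equal, which is optimal by the arithmetic–geometric mean inequality. We obtain
$$\lambda=\frac{k!}{\prod_{r=1}^kW(r)},\qquad\tilde\lambda=W(1)^{-k},\qquad\Omega=k\log\frac{kW(1)}{W(k)}.$$

*Family 1.* The roots have one common child of weight $t$, so $W(r)=r+t$. For $k=2$,
$$\delta=\log\frac{2+2t}{2+t},\qquad R(D)=1+t\ \text{ for both forests},\qquad\Gamma=\frac t{1+t}.$$
Letting $t\to\infty$ proves (a). Letting $t\to0$ gives $\delta/\Gamma\to1/2$, which proves the first claim of (c).

For general $k$, the ratio $\delta/\Omega$ tends to $\log k!/(k\log k)$ as $t\to\infty$. This tends to $1$ as $k\to\infty$, which proves the second claim of (b). As $t\to0$, we have $-\log\lambda\sim H_kt$ and $-\log\lambda^+\sim t$. Since $\omega=k$, this proves (d).

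*Family 2.* Each pair of roots has its own common child of unit weight, so $W(r)=r(2k-r+1)/2$. Then
$$\delta=\log\frac{(2k)^k\,k!}{(2k)!},\qquad\Omega=k\log\frac{2k}{k+1}.$$
By Stirling's formula, $\delta/k\to1-\log2$, while $\Omega/k\to\log2$. Thus $\delta/\Omega\to\log_2e-1$, which proves the first claim of (b).

*Family 3.* Take a leaf of weight $\gamma$ with two parents. One is a root $a$ of weight $1-\gamma$. The other is the last node of a chain of $k$ nodes, each of weight $\eta$.

Here $w_a=1$, and $w_j\to\gamma$ on the chain as $\eta\to0$. For small $\eta$, the longest path to the leaf therefore follows the chain and misses only $a$, so $\Gamma=\gamma$.

A consistent ranking is determined by the number $i\in\{0,\dots,k\}$ of chain nodes that precede $a$. Its probability divided by $\tilde\lambda$ tends to $\gamma^i$ as $\eta\to0$. Hence $\lambda/\tilde\lambda\to\sum_{i=0}^k\gamma^i$. Letting $k\to\infty$ and using the upper bound of Proposition 2 completes the proof of (c). $\square$
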